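# SINGLE AND MULTIPLE SHOOTING FOR DISCRETE-TIME OPTIMAL CONTROL PROBLEMS WITHOUT STABILITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the evaluations of the stage functions needed to find an approximately stationary control over $N$ stages, at a cost no higher than that of the initial control. The dynamics have bounded Jacobians, the costs are nonnegative, and all first derivatives are Lipschitz. Neither stability nor controllability is assumed. The optimality residual at each stage is measured relative to the square root of the costate at that stage.

A first-order multiple shooting algorithm is shown to need polynomially many evaluations. Methods confined to simulated trajectories, with or without feedback, need $N^{\Theta(\log N)}$ evaluations in the worst case at accuracy $1/N$. The lower bound uses unstable systems whose state dimension grows with $N$. It holds for randomized methods with exact arithmetic and derivatives of all orders. Given a feasible start, the iteration bound is independent of a quadratic penalty on linear equality constraints.

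## 1. Introduction

This paper studies how the work of finding a stationary control depends on the number of stages when the system may be unstable and uncontrollable.

Iterative methods fall into two classes. *Single shooting* methods examine the system only at states which they have reached by simulation. Gradient methods belong to this class. So do differential dynamic programming [9], iterative LQR and the LQRE algorithms of Nedeljković [11], which simulate under a feedback obtained from a Riccati equation. *Multiple shooting* methods [4] also examine states which do not lie on a trajectory.

Nedeljković proved that accumulation points of his iterates are stationary, without a stability hypothesis. He also argued that penalties on linear constraints do not harm the method. He gave no bound on the work for nonlinear problems. The later bounds of Roulet *et al.* [14] involve Lipschitz constants of the map from controls to trajectories, which can be exponential in $N$. Pfrommer *et al.* [13] avoid exponential constants by assuming that the linearizations can be uniformly stabilized. Xu and Shames [16] prove global convergence for a constrained form of differential dynamic programming.

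General methods of constrained optimization have polynomial bounds for approximately feasible points [5], [10]. For an unstable system, however, a sequence which satisfies the dynamics to polynomial accuracy need not be near any trajectory. The two classes of methods have also been compared through their local convergence [1], [3]. In particular, their Gauss–Newton forms have the same asymptotic rate [3].

We prove three results in the black-box model of [12].

1. Multiple shooting finds an $\varepsilon$-stationary control in $O(NJ_0/\varepsilon^2)$ iterations, where $J_0$ bounds the initial cost. When the remaining parameters are polynomial in $N$, each iteration takes $O(\log N)$ sweeps (Theorem 3).
2. Single shooting can do the same with $N^{\log_2N+O(1)}$ sweeps (Theorem 3). In the worst case it needs $N^{(1/8-o(1))\log_2N}$, for state dimension $O(N^{1/4}\log N)$ (Theorem 4). No choice of feedback or line search removes this gap.
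3. The power of the costate in our definition of stationarity cannot be lowered. With any smaller power, every deterministic first-order method needs exponentially many evaluations (Theorem 2).

The exponent $\log N$ has a simple origin. A Newton correction of size $h$ leaves unpredictable errors of size $h^2$. Instability amplifies these errors, so a simulation may have to remove them one at a time before it can see the later stages. Each removal creates errors of size $h^4$, and so on. About $\log N$ squarings are needed before the errors become harmless.

Section 2 defines the problem and Section 3 gives the algorithms. Sections 4 to 6 analyse them. Section 7 proves the lower bound, and Section 8 treats constraints.

## 2. Definitions and assumptions

Let $N\ge2$ and $z_k=(x_k,u_k)\in R^n\times R^m$. The problem is to minimize

$$J(u)=\sum_{k=0}^{N-1}L_k(z_k),\qquad x_0=\chi_0,\quad x_{k+1}=f_k(z_k),\tag{2.1}$$

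where

$$L_k(z)=\varphi_k(z)+\tfrac12K|G_kz-\gamma_k|^2 .$$

A terminal cost is treated as an extra stage. The penalty data $K\ge0$, $G_k$, $\gamma_k$ are known. The symbol $|\cdot|$ denotes the Euclidean norm or its operator norm. We assume the following.

**(H1)** $|f_k'|\le\Lambda$, where $\Lambda\ge2$. Both $f_k'$ and $\nabla\varphi_k$ are Lipschitz with constant 1.

**(H2)** $\varphi_k\ge0$ and $|G_k|\le1$. A control $u^0$ is given with $J(u^0)\le J_0$, where $J_0\ge1$.

An *evaluation* of stage $k$ returns $f_k$, $\varphi_k$ and their first derivatives at one point. A *sweep* is one evaluation of each stage. A method learns these functions only through evaluations, and its arithmetic is exact.

A *single shooting method* evaluates stage 0 only at the state $\chi_0$, and stage $k+1$ only at states returned by earlier evaluations of $f_k$. Its controls may depend on everything it has seen. Arbitrary feedback, and restarts from previously visited states, are therefore allowed.

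For an arbitrary sequence $z=(z_0,\dots,z_{N-1})$ put

$$H(z)=\Big(\sum_kL_k(z_k),\ \chi_0-x_0,\ f_0(z_0)-x_1,\ \dots,\ f_{N-2}(z_{N-2})-x_{N-1}\Big).$$

For $\alpha\in R$ and $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ let $\rho(\alpha,\lambda)=H'(z)^T(\alpha,\lambda)$. With $\lambda_N=0$, its components are

$$\rho_k=\alpha\nabla L_k(z_k)+f_k'(z_k)^T\lambda_{k+1}-(\lambda_k,0).\tag{2.2}$$

Write $W_k(s)=sI+KG_k^TG_k$. A control is *$\varepsilon$-stationary* if, on its exact trajectory, some $\lambda$ satisfies

$$\sum_k\rho_k^T\,W_k(1+|\lambda_{k+1}|)^{-1}\rho_k\le\varepsilon^2,\qquad\rho=\rho(1,\lambda).\tag{2.3}$$

For $K=0$ this reads

$$\sum_k\frac{|\rho_k|^2}{1+|\lambda_{k+1}|}\le\varepsilon^2.\tag{2.4}$$

Hinder and Ye [7] scale a residual by the square root of the norm of the whole multiplier vector. Here each stage has its own scale, so a large costate at one stage does not excuse a large residual at another.

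**REMARK 2.1.** Under (2.4), the control is exactly stationary for a nearby problem with the same trajectory. Subtract $\rho_k^T(z-z_k)/(1+|\lambda_{k+1}|)$ from $L_k(z)$. If $\lambda_{k+1}\ne0$, subtract the same quantity times $\lambda_{k+1}/|\lambda_{k+1}|$ from $f_k(z)$. The residuals then vanish, and no first derivative changes by more than $\varepsilon$.

**REMARK 2.2.** Suppose that the Jacobian of the dynamic constraints has a right inverse of norm $\kappa$, and that $K=0$. Then $|\lambda|\le\kappa(|\rho|+\sqrt{2J})$. Hence (2.4) gives the unscaled estimate $|\rho|\le\kappa\varepsilon^2+\varepsilon(1+\kappa\sqrt{2J})^{1/2}$.

## 3. Statement of the algorithms

Fix $0<\varepsilon\le1$ and set

$$\tau=\frac{\varepsilon^2}{6N},\qquad\Omega=\frac{\Lambda^NNJ_0(1+K)}{\varepsilon},\qquad\nu=\lceil\log_2\log_2\Omega\rceil+2.\tag{3.1}$$

Let $\bar z$ be the trajectory of the current control $\bar u$, and evaluate (2.2) at $\bar z$. For weights $s_k\ge1$ define the dual pair of norms

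$$\|\delta\|^2=\sum_k\delta_k^TW_k(s_k)\delta_k,\qquad\|\rho\|_*^2=\sum_k\rho_k^TW_k(s_k)^{-1}\rho_k .$$

Define also

$$\mu_k(s)=\max\{|\lambda_{k+1}|:\ \|\rho(\alpha,\lambda)\|_*^2+\tau\alpha^2\le\tau\},\tag{3.2}$$

$$\Delta=\min_\lambda\|\rho(1,\lambda)\|_*^2.\tag{3.3}$$

The maximum is finite because $\alpha$ and $\rho$ determine $\lambda$ through (2.2).

Let $V$ be the orthogonal complement of $\ker H'(\bar z)$ with respect to $\|\cdot\|$. Given points $b=(b_0,\dots,b_{N-1})$ at which the stages have been evaluated, let $Z^0(b)$ solve the linear system

$$H(b)+H'(b)(z-b)=H(\bar z)-(\tau/100,0),\qquad z\in\bar z+V.\tag{3.4}$$

Section 4 shows that the solution exists and is unique whenever it is needed.

**Algorithms M and S**

STEP 1. Set $\bar u=u^0$ and evaluate the stages along its trajectory.

STEP 2. Start with $s_k=1$ for all $k$. While $1+\mu_k(s)>2s_k$ for some $k$, replace all the $s_k$ simultaneously by $1+\mu_k(s)$.

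STEP 3. If $\Delta\le\tau$, stop and return $\bar u$. Otherwise set $b=\bar z$.

STEP 4. In *Algorithm M*, repeat $\nu$ times: replace $b$ by $Z^0(b)$ and evaluate the stages there. In *Algorithm S*, call $\mathrm{Shoot}(N,0)$.

STEP 5. Take the controls of $Z^0(b)$ as the new $\bar u$. Evaluate the stages along its trajectory and go to Step 2.

The procedure $\mathrm{Shoot}(t,i)$ does nothing if $i=\nu$. Otherwise it does the following for $j=0,\dots,t-1$.

(a) Simulate the system with the controls of $Z^0(b)$.

(b) Replace $b_0,\dots,b_j$ by the first $j+1$ points of the resulting trajectory.

(c) Call $\mathrm{Shoot}(j+1,i+1)$.

**REMARK 3.1.** Algorithm S is a single shooting method and uses only open-loop simulations. Between evaluations both algorithms need only linear algebra.

**REMARK 3.2.** The number $-\Delta/2$ is the minimum of $\sum_k\nabla L_k^T\delta_k+\frac12\|\delta\|^2$ subject to the linearized dynamics. It can therefore be found by a Riccati recursion, like the decrement in [11]. The new ingredient is the choice of weights. The contraction argument for Step 2 resembles that of Cohen and Peng [6] for Lewis weights.

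## 4. Proof of reduction at each iteration

Throughout this section $J(\bar u)\le J_0$. Note that $\Omega\ge8$.

**LEMMA 1.** *Step 2 ends after at most $\nu$ replacements, with*

$$s_k\le1+\mu_k(s)\le2s_k,\qquad s_k\le\Omega^4.\tag{4.1}$$

PROOF. Each $\mu_k$ is nondecreasing in $s$, so the successive weights increase. This gives the first inequality.

If $s'\le ts$ with $t\ge1$, then $W_k(s_k')\le tW_k(s_k)$. The ellipsoid in (3.2) for $s'$ then lies in $\sqrt t$ times the ellipsoid for $s$. Hence

$$1+\mu_k(s')\le\sqrt t\,(1+\mu_k(s)).\tag{4.2}$$

Since $L_k\ge0$ has a $(1+K)$-Lipschitz gradient, $|\nabla L_k(\bar z_k)|^2\le2J_0(1+K)$. For unit weights, points of the ellipsoid satisfy $|\alpha|\le1$ and $|\rho_k|^2\le\tau(1+K)$. By (2.2),

$$|\lambda_k|\le\Lambda|\lambda_{k+1}|+3J_0(1+K).$$

The first replacement thus multiplies each weight by at most $1+3\Omega\le\Omega^2$. By (4.2), the following ones multiply it by at most $\Omega,\Omega^{1/2},\Omega^{1/4},\dots$. The remaining assertions follow. ∎

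For the rest of this section assume $\Delta>\tau$, and write $\|\delta\|_\tau=3\tau^{-1/2}\|\delta\|$.

**LEMMA 2.** *The matrix $H'(\bar z)$ is onto. Its right inverse $R$ with range $V$ satisfies $\|R(\tau/100,0)\|_\tau\le3/100$. For all $z,z',\delta$,*

$$\|R(H'(z)-H'(z'))\delta\|_\tau\le\|z-z'\|_\tau\|\delta\|_\tau.\tag{4.3}$$

PROOF. Let $\rho=\rho(\alpha,\lambda)$. By (3.3), $\|\rho\|_*^2\ge\alpha^2\Delta\ge\alpha^2\tau$. It follows from (3.2) that $|\lambda_{k+1}|\le\mu_k(s)\sqrt{2/\tau}\,\|\rho\|_*$. With (4.1) we obtain

$$|\alpha|\le\tau^{-1/2}\|\rho\|_*,\qquad|\alpha|+|\lambda_{k+1}|\le3s_k\tau^{-1/2}\|\rho\|_*.\tag{4.4}$$

Thus $H'(\bar z)^T$ is injective, and $H'(\bar z)$ is onto. Since $Ry$ is the solution of least norm,

$$\|Ry\|=\max\{(\alpha,\lambda)^Ty:\ \|\rho(\alpha,\lambda)\|_*\le1\}.$$

The first estimate follows from (4.4). For the second, let $v=z-z'$ and $\|\rho(\alpha,\lambda)\|_*\le1$. By (H1), (4.4) and the Cauchy–Schwarz inequality,

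$$\begin{aligned}(\alpha,\lambda)^T(H'(z)-H'(z'))\delta&\le\sum_k\big\{(|\alpha|+|\lambda_{k+1}|)|v_k||\delta_k|+|\alpha|K|G_kv_k||G_k\delta_k|\big\}\\&\le3\tau^{-1/2}\|v\|\|\delta\|.\end{aligned}$$

This is (4.3). ∎

The map $H$ is a sum of terms, each depending on one $z_k$. Let $H^{t,b}$ be obtained by replacing the terms with $k\ge t$ by their linearizations at $b_k$. Put

$$F^{t,b}(z)=R\big(H^{t,b}(z)-H(\bar z)+(\tau/100,0)\big),\qquad0\le t\le N.$$

Let $B$ be the ball $\|z-\bar z\|_\tau\le1/4$ in $\bar z+V$. A subscript such as $<t$ on a sequence means that its other components are set to zero.

**LEMMA 3.** *Let $\|b-\bar z\|_\tau\le1/4$. Then $F^{t,b}$ has a unique zero $Z^t(b)$ in $B$, which depends only on $b_{\ge t}$. With $e_t(b)=\|(b-Z^t(b))_{<t}\|_\tau$,*

$$\|Z^j(b)-Z^t(b)\|_\tau\le e_t(b)^2\qquad(j\le t).\tag{4.5}$$

*The point $z^*=Z^N(b)$ is a trajectory of cost $J(\bar u)-\tau/100$, and $\|z^*-\bar z\|_\tau\le1/16$.*

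PROOF. The derivative of $H^{t,b}$ at $z$ is $H'(z_{<t}+b_{\ge t})$. For $z\in B$ this argument is within $1/2$ of $\bar z$. Also $RH'(\bar z)$ is the identity on $V$. By (4.3), the map $z\mapsto z-F^{t,b}(z)$ has Lipschitz constant at most $1/2$ on $B$. Moreover,

$$\|F^{t,b}(\bar z)\|_\tau\le\tfrac3{100}+\tfrac12\big(\tfrac14\big)^2<\tfrac18 .$$

The map therefore takes $B$ into itself and has a unique fixed point. The contraction also gives

$$\|z-Z^t(b)\|_\tau\le2\|F^{t,b}(z)\|_\tau\qquad(z\in B).\tag{4.6}$$

The maps $F^{j,b}$ and $F^{t,b}$ differ by the Taylor remainders of stages $j,\dots,t-1$. Hence (4.3) gives $\|F^{j,b}(Z^t(b))\|_\tau\le\frac12e_t(b)^2$, and (4.5) follows from (4.6).

Since $R$ is injective, $H(z^*)=H(\bar z)-(\tau/100,0)$. Finally, (4.6) with $t=N$ and $z=\bar z$ gives $\|z^*-\bar z\|_\tau\le6/100$. ∎

For $t=0$ the map is affine, and its zero is the unique solution of (3.4).

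Define $h_0=1/16$ and $h_{i+1}=4h_i^2$. Then $h_i=4^{-2^i-1}$, so $h_\nu\le\Omega^{-8}$.

**LEMMA 4.** *Let $\|b-\bar z\|_\tau\le1/4$ and $e_j(b)\le h_\nu$. The trajectory $z'$ generated by the controls of $Z^0(b)$ satisfies*

$$\|(z'-Z^j(b))_{\le j}\|_\tau\le h_\nu/2.$$

PROOF. The states of $Z^j(b)$ obey the true dynamics up to and including stage $j$. By (H1),

$$|(z'-Z^j(b))_{\le j}|\le N^{3/2}\Lambda^N|Z^0(b)-Z^j(b)|.$$

Here $N^{3/2}\Lambda^N\le\Omega^2$, and (4.1) gives $|\delta|\le\|\delta\|\le\Omega^3|\delta|$. By (4.5) the required norm is at most $\Omega^5h_\nu^2\le h_\nu/2$. ∎

**LEMMA 5.** *In both algorithms, Step 4 ends with $e_N(b)\le h_\nu$.*

PROOF. Initially $e_N(\bar z)\le h_0$. In Algorithm M the point $b$ stays in $B$. By (4.5), each replacement leaves $e_N(b)$ no larger than the square of its previous value. This proves the assertion for M.

For Algorithm S we prove the following by downward induction on $i$.

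*If $e_t(b)\le h_i$ and $\|b-\bar z\|_\tau\le\frac14-3h_i$, then $\mathrm{Shoot}(t,i)$ is well defined, changes only $b_{<t}$, and ends with $e_t(b)\le h_\nu$.*

This is trivial for $i=\nu$. Let $i<\nu$, let $b^\circ$ be the value of $b$ on entry, and write $Z^j=Z^j(b^\circ)$. By (4.5),

$$\|Z^j-Z^t\|_\tau\le h_i^2\qquad(j\le t).\tag{4.7}$$

Suppose that $j\le t$, that $b_{\ge j}=b^\circ_{\ge j}$, and that $\|(b-Z^j)_{<j}\|_\tau\le h_{i+1}$. Then

$$\|b-b^\circ\|_\tau\le h_{i+1}+h_i^2+h_i\le3h_i-3h_{i+1}.$$

Every such $b$ consequently satisfies

$$\|b-\bar z\|_\tau\le\tfrac14-3h_{i+1},\qquad Z^j(b)=Z^j.\tag{4.8}$$

We claim that pass $j$ of the loop begins with $b_{\ge j}=b^\circ_{\ge j}$ and $\|(b-Z^j)_{<j}\|_\tau\le h_\nu$. This is clear for $j=0$. If it holds for $j$, then Lemma 4 applies by (4.8). After operation (b), Lemma 4 and (4.7) give

$$\|(b-Z^{j+1})_{\le j}\|_\tau\le h_\nu/2+2h_i^2\le h_{i+1}.$$

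By (4.8), the call in (c) meets the induction hypothesis, and it establishes the claim for $j+1$. After the last pass $e_t(b)\le h_\nu$, which completes the induction. The lemma is the case $t=N$, $i=0$. ∎

At Step 5 we therefore have $\|b-\bar z\|_\tau\le h_\nu+1/16\le1/4$. By Lemma 4 the new trajectory $z'$ satisfies $|z'-z^*|\le h_\nu$. Its cost exceeds that of $z^*$ by at most

$$\sqrt{2J_0(1+K)}\,h_\nu+\tfrac12(1+K)h_\nu^2\le\Omega h_\nu\le\tau/200 .$$

Hence every iteration which passes Step 3 produces a control $u'$ with

$$J(u')\le J(\bar u)-\tau/200.\tag{4.9}$$

## 5. Criterion for optimality

The weights at different stages may be attained by different multipliers in (3.2). To obtain (2.3) we need one multiplier which is large at all stages at once. It is supplied by the choice of signs in Bang's solution of the plank problem [2]. A similar loss of a factor $N$ occurs in Rump's theorem on componentwise distance to singularity [15].

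**THEOREM 1.** *If Step 3 stops, then $\bar u$ is $\varepsilon$-stationary.*

PROOF. Let $\lambda^0$ attain the minimum in (3.3). By orthogonality,

$$\|\rho(\alpha,\alpha\lambda^0+\zeta)\|_*^2=\alpha^2\Delta+\|\rho(0,\zeta)\|_*^2.\tag{5.1}$$

Give the space of $\zeta$ the inner product with $\langle\zeta,\zeta\rangle=\|\rho(0,\zeta)\|_*^2/\tau$. Let $w_k$ be the maximum of $|\zeta_{k+1}|$ on its unit ball. Then (3.2) and (5.1) give

$$\mu_k(s)\le|\lambda^0_{k+1}|+w_k.\tag{5.2}$$

For each $k$ with $w_k>0$ choose unit vectors $a_k\in R^n$ and $v_k$ such that $a_k^T\zeta_{k+1}=w_k\langle v_k,\zeta\rangle$ for all $\zeta$. Put $c_k=a_k^T\lambda^0_{k+1}/w_k$. Over these indices, choose signs $\sigma_k$ which maximize

$$\langle\zeta,\zeta\rangle+\frac2N\sum_k\sigma_kc_k,\qquad\text{where }\zeta=\frac1N\sum_k\sigma_kv_k .$$

Reversing one sign cannot increase this expression. Therefore $\sigma_k(\langle v_k,\zeta\rangle+c_k)\ge1/N$.

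Set $\lambda=\lambda^0+\zeta$. We have $\langle\zeta,\zeta\rangle\le1$ and $|\lambda_{k+1}|\ge w_k/N$ for every $k$. By (4.1) and (5.2),

$$s_k\le1+|\lambda_{k+1}|+2w_k\le3N(1+|\lambda_{k+1}|).$$

The sum in (2.3) is thus at most $3N\|\rho(1,\lambda)\|_*^2\le3N(\Delta+\tau)\le\varepsilon^2$. ∎

We next show that the power of the costate cannot be lowered. We use the following theorem of Hollender and Zampetakis [8]. For functions $g:R^2\to[-1,1]$ with 1-Lipschitz gradient, a deterministic method needs in the worst case at least $c/\delta$ evaluations of $g$ and $\nabla g$ to find a point with $|\nabla g|\le\delta$. Here $c>0$ is a constant and $\delta$ is sufficiently small.

**THEOREM 2.** *Fix $0\le\theta<1$ and replace the denominator in (2.4) by $(1+|\lambda_{k+1}|)^\theta$. For large $N$, any deterministic first-order method which attains this criterion with $\varepsilon=1/2$ needs at least $c'2^{(1-\theta)N/2}$ evaluations in the worst case, where $c'>0$ is a constant. This holds with $n=1$, $m=2$, $\Lambda=2$, $K=0$ and $J_0=13$.*

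PROOF. Let $M=N-2$ and take

$$f_0(x,u)=2^{-M}g(2^{M/2}u),\qquad f_k(x,u)=2x\quad(k\ge1).$$

The only nonzero cost is $L_{N-1}=\frac12(x+4)^2$. Since $|\nabla g|\le2$, (H1) and (H2) hold.

The criterion gives $\lambda_{N-1}\ge5/2$ and

$$\lambda_k\ge2\lambda_{k+1}-\tfrac12\sqrt{1+|\lambda_{k+1}|}\qquad(1\le k\le M).$$

For $\lambda_{k+1}\ge1$ this implies $\sqrt{\lambda_k}-1\ge\sqrt2(\sqrt{\lambda_{k+1}}-1)$. Hence $\lambda_1\ge\max(1,2^M/4)$.

The control component of $\rho_0$ gives $\lambda_12^{-M/2}|\nabla g|\le\lambda_1^{\theta/2}$. Therefore $|\nabla g(2^{M/2}u_0)|\le4\cdot2^{-(1-\theta)M/2}$, and the cited theorem applies. ∎

The classical test $|\nabla J(u)|\le\varepsilon$ implies the criterion with $\theta=0$, by taking $\lambda$ to be the adjoint solution. It is therefore exponentially hard as well.

## 6. Proof of convergence

**THEOREM 3.** *Under (H1) and (H2), Algorithms M and S return an $\varepsilon$-stationary control $u$ with $J(u)\le J(u^0)$. They complete at most*

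$$I=1200\,NJ_0/\varepsilon^2$$

*iterations. Algorithm M uses at most $1+(\nu+1)I$ sweeps, and Algorithm S at most $1+2N^\nu I$.*

PROOF. Since $J\ge0$, the reduction (4.9) can occur at most $200J_0/\tau=I$ times. Theorem 1 applies on termination. An iteration of M uses $\nu+1$ sweeps. An iteration of S uses at most $1+N+\dots+N^\nu\le2N^\nu$. ∎

These bounds do not involve $n$ or $m$. If $\Lambda$ is fixed and $J_0$, $K$ and $1/\varepsilon$ are polynomial in $N$, then $\nu=\log_2N+O(1)$. Algorithm M is then polynomial, and Algorithm S uses $N^{\log_2N+O(1)}$ sweeps. The count stated for single shooting in Section 1 refers to this case of fixed $\Lambda$.

## 7. Lower bound for single shooting

**THEOREM 4.** *Let $a,d\ge2$ be integers and let $N\ge\max(10^4,\,64a^2d2^d)$. There is a family of $C^\infty$ problems satisfying (H1) and (H2), with convex quadratic stage costs and with*

$$n=ad+3,\quad m=1,\quad\Lambda=64,\quad K=0,\quad J(0)=\tfrac12,$$

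*which has the following properties.*

(i) *On each problem, $d$ sweeps at unrestricted states suffice to find a control with $J(u)\le2^{-ad}$.*

(ii) *Call a control successful if $J(u)\le1/8$, or if it is $(1/N)$-stationary with $J(u)\le1/2$. Every randomized single shooting method making at most $a^d-2$ evaluations returns a successful control with probability at most $1/32$ on some problem of the family. This remains true when evaluations return derivatives of all orders.*

### Construction

Let $P=ad+1$. The state is $(y,p,q)\in R^P\times R\times R$, and it starts at zero. The coordinates of $y$ are $y_0$ and $y_{ij}$, where $1\le i\le d$ and $1\le j\le a$. For $1\le i\le d+1$, let $Y_i(y)$ consist of $y_0$ and all $y_{i'j}$ with $i'<i$. Set

$$\beta=2^{-4P},\qquad r_1=\beta^3,\qquad\eta_i=\beta r_i^2,\qquad\sigma_i=\beta\eta_i,\qquad r_{i+1}=\beta\sigma_i .$$

Choose a $C^\infty$ function $\omega\ge0$ supported in $[-1,1]$ such that

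$$\sum_{c\in\m 
{Z}}\omega(t-c)=1,\qquad\omega\ge\tfrac12\text{ on }[-\tfrac12,\tfrac12],\qquad|\omega'|,|\omega''|\le8 .$$

For $Y$ in the range of $Y_i$ define

$$g_{ij}(Y)=\eta_i\sum_c\xi_{ijc}\prod_l\omega(Y^l/r_i-c^l),\tag{7.1}$$

where $c$ runs over integer vectors. Take $\xi_{ij0}=0$, and let all other coefficients be independent and uniform on $[-1,1]$. Then $g_{ij}(0)=0$ and $|g_{ij}|\le\eta_i$. The first and second partial derivatives of $g_{ij}$ are bounded by $16\beta$ and $256\beta$. Put

$$E_{ij}(y)=y_{ij}-g_{ij}(Y_i(y)).$$

Finally, let

$$\psi(t)=\omega(t-1)+\omega(t)+\omega(t+1),\qquad A(t)=256(1-\psi(t/64)).$$

Thus $\psi=1$ on $[-1,1]$, and $\psi=0$ outside $(-2,2)$. The function $A$ is nonnegative, vanishes for $|t|\le64$, and equals 256 for $|t|\ge128$.

Each of the first $P$ stages adds the scalar control to one coordinate of $y$, beginning with $y_0$. The controls have no further effect on the state. Then come blocks $(i,j)$, in the order $i=d,d-1,\dots,1$, and for each $i$ in the order $j=1,\dots,a$. Block $(i,j)$ consists of:

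1. an *entry stage*, $p\leftarrow y_{ij}-\psi(q/128)\,g_{ij}(Y_i(y))$;
2. $\log_2(1/r_{i+1})$ *doubling stages*, $p\leftarrow2p$;
3. a *test stage*, $q\leftarrow A(q)+A(p)$ and $p\leftarrow0$.

Unless otherwise specified, a stage preserves $y$ and $q$ and sets $p$ to zero. Since $\log_2(1/r_{i+1})=12P(2^{i+1}-1)$, there are at most $P+48Pa2^d\le N$ stages. Add idle stages at the end to reach $N$.

Stage 0 costs $\frac12(u-1)^2$ and every other stage costs $\frac12u^2$. Test stages cost an additional $\frac12p^2$.

The derivative bounds for (7.1), together with $|A'|\le32$ and $|A''|\le1/2$, give (H1). The zero control keeps the state at zero, so $J(0)=1/2$.

### Successful controls

**LEMMA 6.** *A successful control has $q=0$ at every stage and produces $y_0\ge1/2$.*

PROOF. Since $J\le1/2$, we have $|p|\le1$ at every test. Hence $q$ stays zero, and all derivatives of $A$ and of the factor $\psi(q/128)$ vanish along the trajectory. If $J\le1/8$, the cost of stage 0 gives $y_0\ge1/2$.

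Otherwise take $\lambda$ satisfying (2.4) with $\varepsilon=1/N$. Put $S=\sum_k|\rho_k|$ and $\ell=\max_k|\lambda_k|_\infty$. As $n\le N$, the Cauchy–Schwarz inequality gives

$$S^2\le(1+\ell)/\sqrt N.\tag{7.2}$$

Let $\pi_{ij}$ be the $p$-component of the costate just after the entry stage $(i,j)$, and let $\pi=\max|\pi_{ij}|$. Fix a coordinate $y^l$. In (2.2), add the control equation of the stage which loads $y^l$ to the $y^l$-equations of all later stages. The costates of $y^l$ cancel, leaving

$$\Big|y^l-\bar y^l+\sum_{i,j}\pi_{ij}\,\partial_lE_{ij}(y)\Big|\le S.\tag{7.3}$$

Here $\bar y^l$ is 1 for the coordinate $y_0$ and 0 otherwise, and $|y^l-\bar y^l|\le1$.

The derivative $\partial_lE_{ij}$ equals 1 when $y^l=y_{ij}$. In every other case its modulus is at most $16\beta\le1/(10P)$. Thus (7.3) gives $\pi\le1+S+\pi/10$, and so $\pi\le2(1+S)$.

The other costates are bounded as follows.

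- Backward summation of (2.2) bounds the $y$-components by $S+2\pi$ and the $q$-components by $S$.
- At a doubling stage, $2|\lambda^p_{k+1}|\le|\lambda_k^p|+S$. The $p$-components from just after an entry up to the following test are therefore at most $\pi+S$.
- Each remaining $p$-component equals a residual component up to sign.

Hence $\ell\le4+5S$. Now (7.2) gives $S^2\le(1+S)/20$, so $S\le1/4$ and $\pi\le5/2$. Applying (7.3) to $y_0$ yields $|y_0-1|\le S+\pi/10\le1/2$. ∎

### Proof of Theorem 4

For (i), set $y_0=1$. In sweep $i=1,\dots,d$, evaluate the entry stages $(i,j)$ at $q=0$, and set $y_{ij}=g_{ij}(Y_i(y))$. Load this vector and use zero controls afterwards. All $E_{ij}$ vanish, and the cost is at most $P\eta_1^2/2\le2^{-ad}$.

For (ii), fix the random choices of the method and append a simulation of its output. Say that a vector $y$ *appears* when an evaluation of the last loading stage returns it. Let $\mathcal Y$ consist of the vectors which appear, together with 0. Then

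$$|\mathcal Y|\le a^d\le2^P.\tag{7.4}$$

Say that $(i,j)$ is *read at $y$* when its entry stage is evaluated at a state $(y,p,q)$ with $q<256$. Only reads give information about the coefficients in (7.1). A read involves only those $\xi_{ijc}$ with $|Y_i(y)/r_i-c|_\infty\le1$, and we may reveal all of them.

If $A(q)+A(p)<256$, then $|q|<128$ and $|p|<128$. In particular $\psi(q/128)=1$. Trace a read backwards through the evaluations which produced its state. This gives:

**(P1)** If a block is read at $y$, then every preceding block $(i,j)$ has already been read at $y$, and $|E_{ij}(y)|<128\,r_{i+1}\le\sigma_i/2$.

We claim that, with probability at least $31/32$, the following also holds for all $y,i,j$.

**(P2)** Suppose that, when $y$ first appears, $Y_i(y)$ is at $\infty$-distance more than $2r_i$ from 0 and from $Y_i(y')$ for every $y'$ at which $(i,j)$ has been read. Then $|E_{ij}(y)|>\sigma_i$.

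To see this, let $c$ be an integer vector nearest to $Y_i(y)/r_i$. Under the stated condition $c\ne0$, and $\xi_{ijc}$ has not been revealed. Given the past and all other coefficients, it is uniform on $[-1,1]$. Its multiplier in (7.1) is at least $\eta_i2^{-P}$. The probability that $|E_{ij}(y)|\le\sigma_i$ is therefore at most $2^P\beta$. There are at most $2^PP\le2^{2P}$ triples $(y,i,j)$. The total probability of failure is at most $2^{-P}\le1/32$.

Assume now that (P2) holds and that the output is successful. We derive a contradiction.

Join $y,y'\in\mathcal Y$ when $|Y_i(y)-Y_i(y')|_\infty\le2r_i$, and call the connected components *$i$-clusters*. Each $(i+1)$-cluster lies in an $i$-cluster, because $Y_{i+1}$ extends $Y_i$ and $r_{i+1}\le r_i$. For $i\le d$, call an $i$-cluster *complete* if it omits 0 and contains a vector at which $(i,a)$ was read. Call a $(d+1)$-cluster complete if it omits 0.

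By Lemma 6 every block is read at the output vector, which has $y_0\ge1/2$. Within a 1-cluster, $y_0$ varies by at most $2r_12^P<1/2$. So there is a complete 1-cluster.

Let $C$ be a complete $i$-cluster with $i\le d$. By (P1), each of $(i,1),\dots,(i,a)$ is read somewhere in $C$. Let $y^{(j)}$ be the vector at which $(i,j)$ is first read in $C$. When $y^{(j)}$ first appeared, no read of $(i,j)$ had yet occurred in $C$. Since $0\notin C$, property (P2) gives

$$|E_{ij}(y^{(j)})|>\sigma_i.$$

For $j'>j$, property (P1) gives

$$|E_{ij}(y^{(j')})|<\sigma_i/2.$$

As a function of $Y_{i+1}$, the map $E_{ij}$ is 2-Lipschitz in the $\infty$-norm. On an $(i+1)$-cluster it therefore varies by at most $4r_{i+1}2^P\le\sigma_i/2$. Hence $y^{(1)},\dots,y^{(a)}$ lie in distinct $(i+1)$-clusters.

These clusters lie in $C$, so they omit 0. If $i<d$, the block $(i+1,a)$ was read at each $y^{(j)}$, by (P1). Thus every complete $i$-cluster contains at least $a$ complete $(i+1)$-clusters.

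It follows that there are at least $a^d$ complete $(d+1)$-clusters. None contains 0, which contradicts (7.4). The probability of success, averaged over the coefficients and the random choices of the method, is therefore at most $1/32$. Some fixed choice of coefficients gives (ii). ∎

**COROLLARY 1.** *Take $\Lambda=64$, $J_0=1$, $K=0$ and $\varepsilon=1/N$, with unrestricted dimensions. Consider the task of finding, with probability at least $1/2$, an $\varepsilon$-stationary control of cost at most $J(u^0)$. Multiple shooting needs $O(N^3\log N)$ sweeps. The optimal worst-case number of sweeps for single shooting lies between*

$$N^{(1/8-o(1))\log_2N}\quad\text{and}\quad N^{\log_2N+O(1)}.$$

PROOF. The upper bounds are given by Theorem 3. In Theorem 4 take $a=\lfloor N^{1/4}\rfloor$ and the largest admissible $d$, which is $\frac12\log_2N-O(\log\log N)$. ∎

**REMARK 7.1.** The choice $a=\lceil\log_2N\rceil$ gives the superpolynomial bound $N^{(1-o(1))\log_2\log_2N}$ already for $n=O(\log^2N)$. The case of fixed state dimension is not settled here. The systems of Theorem 4 are not uniformly stabilizable, so the theorem does not conflict with [13].

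## 8. Problems with constraints

Consider the minimization of $\sum_k\varphi_k(z_k)$ subject to the dynamics and to $G_kz_k=\gamma_k$. The next result gives a quantitative form, for Algorithm M, of the insensitivity to penalties proposed in Section 7 of [11]. It needs no constraint qualification.

**COROLLARY 2.** *Assume (H1) and (H2), and let $u^0$ satisfy the constraints. For $0<\delta,\varepsilon\le1$, Algorithm M with $K=2J_0/\delta^2$ returns a control of no greater cost whose exact trajectory satisfies*

$$\sum_k|G_kz_k-\gamma_k|^2\le\delta^2$$

*and, for some multipliers $\lambda_k$ and $\kappa_k$,*

$$\sum_k\frac{|\nabla\varphi_k+G_k^T\kappa_k+(f_k')^T\lambda_{k+1}-(\lambda_k,0)|^2}{1+|\lambda_{k+1}|}\le\varepsilon^2 .$$

*It completes at most $1200NJ_0/\varepsilon^2$ iterations, whatever the value of $\delta$. Each uses $O(\log\log(\Lambda^NNJ_0/(\varepsilon\delta)))$ sweeps.*

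PROOF. The initial cost does not depend on $K$. The first inequality follows from $J(u)\le J_0$ and $\varphi_k\ge0$. For the second, use the identity

$$\rho^TW_k(s)^{-1}\rho=\min_\zeta\Big\{\frac{|\rho-G_k^T\zeta|^2}{s}+\frac{|\zeta|^2}{K}\Big\}$$

in (2.3), and set $\kappa_k=K(G_kz_k-\gamma_k)-\zeta_k$, where $\zeta_k$ is the minimizer. The counts are those of Theorem 3. ∎
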